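# THE NUMBER OF NULL STEPS OF A BUNDLE METHOD THAT KEEPS ONLY ITS ACTIVE CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's bundle method for convex bilevel problems makes one serious step per weight, so the cost of updating the weight is a sequence of null steps. We determine the worst-case length of such a sequence in each fixed dimension $n\ge2$, for the rule used in his implementation: only cuts with positive multipliers are retained. We assume an exact oracle, subgradients bounded by $L$, and a proximal parameter $\mu$ that is constant between serious steps. Over all convex functions, the largest number of consecutive null steps with predicted decrease above $\varepsilon$ is $(L^2/(\mu\varepsilon))^{1-(2/3)^{n-1}}$, up to a polylogarithmic factor and constants depending on $n$ and on the descent parameter. The previous general bound has exponent one. The lower bound holds for polyhedral functions that are differentiable at every point queried.

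**Key words.** bundle methods, null steps, subgradient selection, worst-case complexity, bilevel optimization

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Let $f_1,f_2:\Re^n\to\Re$ be convex. To solve

$$\text{minimize } f_1(x)\quad\text{subject to } x\in\arg\min f_2, \tag{1.1}$$

Solodov [17] applies a proximal bundle method to $F_\sigma=\sigma f_1+f_2$ and lowers $\sigma$ after each serious step. His convergence theorem needs no constraint qualification, and no function $F_\sigma$ has to be minimized. The work is instead done by the null steps, of which [17] shows only that there are finitely many per weight. Since $F_\sigma$ keeps changing and no regularity is assumed, a useful count of these steps should hold uniformly over convex functions.

The count may depend on which cuts are stored. The code in [17, section 4] retains those with positive multipliers in the last quadratic program (QP), and changes the proximal parameter $\mu$ only at serious steps. This rule is known as *subgradient selection* [9]. It needs at most $n+2$ cuts. Its dual counterparts include the nearest point algorithms of Wolfe [18] and of Gilbert, Johnson, and Keerthi [5].

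In this paper, we find the exact exponent of its worst-case complexity. Let $L$ bound the subgradients, and let $\varepsilon$ be the tolerance on the predicted decrease. Let $\mathcal N_n(\kappa)$ be the largest possible number of consecutive null steps in $\Re^n$ when $L^2/(\mu\varepsilon)\le\kappa$, with an exact oracle and constant $\mu$. For $n\ge2$ and large $\kappa$, Theorems 3.4 and 4.2 give

$$C^{-1}\kappa^{\alpha_n}\le\mathcal N_n(\kappa)\le C\kappa^{\alpha_n}(\log\kappa)^{C},\qquad \alpha_n=1-\left(\tfrac23\right)^{n-1}, \tag{1.2}$$

where $C$ depends only on $n$ and on the parameter of the descent test. The first exponents are $\alpha_2=1/3$, $\alpha_3=5/9$, and $\alpha_4=19/27$. Thus, in every fixed dimension, selection is faster by a power of $\kappa$ than the existing theory guarantees. On the other hand, it has no uniform linear rate even in the plane, and the gain in the exponent shrinks by the factor $2/3$ with each added variable.

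We now compare (1.2) with earlier work. The standard estimate for null steps is $O(\kappa)$; see Kiwiel [10] and the developments in [4, 13, 3]. These analyses use only the aggregate cut and the newest cut, so they do not distinguish selection from a two-cut model. Better estimates are available under Hölder smoothness [14] or piecewise smoothness [15].

Null steps are dual to conditional gradient iterations [1]. For the latter, lower bounds are known when the dimension grows with the number of iterations [7], and, in fixed dimension, for iterations without corrective steps [2, 6]. Corrective variants converge linearly on polytopes, at a rate depending on the polytope [12]. We know of no previous bound for selection with exponent below one for general convex functions, nor of a lower bound with positive exponent in fixed dimension. Note that (1.2) concerns a particular method. For the oracle complexity of (1.1) itself, see [19].

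Three ingredients have precedents. Lemma 3.1 is the familiar estimate for the Newton–Dinkelbach method [16]. Bounding progress by multipliers times the largest violation is an argument used for the simplex method by Kitahara and Mizuno [8]. Building a slow example by repeating one of lower dimension goes back to Klee and Minty [11].

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A *cut* is an affine minorant of the objective, and its *slope* is its gradient.

## 2. The algorithm.

Fix a convex function $f:\Re^n\to\Re$ and a center $x$. In the bilevel method, these are $F_{\sigma_k}$ and $x^k$.

ALGORITHM 2.1 (null steps with selection).

**Step 0. Initialization.** Take $m\in(0,1)$ and $\mu,\varepsilon>0$. Take finitely many cuts $\ell_i$, indexed by a set $\mathcal B_1$ of nonpositive integers, among them a linearization of $f$ at $x$. Set $j=1$.

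**Step 1. QP subproblem.** Let $(y^j,t_j)$ solve

$$\text{minimize } t+\tfrac\mu2\|y-x\|^2\quad\text{subject to } \ell_i(y)\le t,\ i\in\mathcal B_j. \tag{2.1}$$

Let $I_j$ be the set of indices with positive multipliers. Set $\delta_j=f(x)-t_j-\frac\mu2\|y^j-x\|^2$. If $\delta_j\le\varepsilon$, stop.

**Step 2. Descent test.** If $f(y^j)\le f(x)-m\delta_j$, stop with a serious step.

**Step 3. Null step.** Take $g^j\in\partial f(y^j)$ and $\ell_j(y)=f(y^j)+\langle g^j,y-y^j\rangle$. Set $\mathcal B_{j+1}=I_j\cup\{j\}$, increase $j$, and go to Step 1.

For $j=1$, we choose the multipliers so that the slopes indexed by $I_1$ are affinely independent. This is possible by Carathéodory's theorem. We define $\mathcal N_n(\kappa)$ as the supremum of the number of null steps over all runs whose slopes are bounded by some $L$ with $L^2/(\mu\varepsilon)\le\kappa$.

We call $t_j$ the *level* and $I_j$ the *support*, and say that cut $i$ is *born* at iteration $i$. Put

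$$a_j=f(y^j)-t_j,\qquad A_{ij}=\ell_i(y^j)-t_j .$$

At a null step, $a_j>(1-m)\delta_j>(1-m)\varepsilon$. An index that leaves the bundle never returns, so

$$A_{ij}\le a_j=A_{jj},\qquad A_{ij}=0\ \text{ if } i\in I_k \text{ and } i<j\le k. \tag{2.2}$$

Let $\Lambda=1/\mu$, and let $w^k_i$ be $\Lambda$ times the multiplier of cut $i$ at iteration $k$. Define

$$\varphi_j=\Lambda t_j+\tfrac12\|y^j-x\|^2,\qquad \Delta_j=\varphi_{j+1}-\varphi_j,\qquad d_j=\|y^{j+1}-y^j\| .$$

LEMMA 2.1. *Suppose that iterations $1,\dots,N$ are null steps and all slopes have norm at most one. Within these iterations:*

(i) $\sum_{i\in I_k}w_i^kA_{ij}=\varphi_k-\varphi_j+\frac12\|y^j-y^k\|^2$;

(ii) $\Delta_j>0$, $d_j^2\le2\Delta_j$, $j\in I_{j+1}$, *and the slopes indexed by $I_{j+1}$ are affinely independent;*

(iii) $\|y^j-x\|\le\Lambda$, $a_j\le2\Lambda$, $\varphi_N-\varphi_1\le\Lambda^2/2$, *and* $\varphi_N-\varphi_j\le\Lambda a_j$;

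(iv) $a_j\le3\sqrt{\Delta_j}$, *and* $|A_{h,j+1}-A_{hj}|\le5\sqrt{\Delta_j}$ *for every cut $h$.*

*Proof.* The optimality conditions give $\sum_iw_i^k=\Lambda$ and $\sum_iw_i^k\ell_i(y)=\Lambda t_k+\langle x-y^k,y-y^k\rangle$. This implies (i).

Apply (i) to the support $I_j$ and the point $y^{j+1}$ to get $d_j^2\le2\Delta_j$. Since $(y^j,t_j)$ violates cut $j$, we have $\Delta_j>0$. Applying (i) to $I_{j+1}$ and $y^j$ gives

$$w_j^{j+1}a_j=\Delta_j+d_j^2/2, \tag{2.3}$$

so $j\in I_{j+1}$. The difference $A_{i,j+1}-A_{ij}$ is an affine function of the slope of $\ell_i$. It vanishes for $i\in I_j\cap I_{j+1}$ and equals $-a_j$ for $i=j$. Affine independence follows by induction.

For (iii), the first bound follows from the optimality conditions. The linearization at $x$ gives $\Lambda f(x)-\Lambda^2/2\le\varphi_1$, and $\varphi_j\le\Lambda f(x)$ always holds. Hence $t_j\ge f(x)-\Lambda$, while $f(y^j)\le f(x)+\Lambda$. The last bound holds because $(y^j,f(y^j))$ is feasible in every subproblem.

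For (iv), the differences $A_{i,j+1}-A_{ij}$ of any two cuts are within $2d_j$ of each other. If $I_j\cap I_{j+1}\ne\emptyset$, they are therefore all bounded by $2d_j$, and so is $a_j$. Otherwise $w_j^{j+1}=\Lambda$, and (2.3) and (iii) give $a_j^2\le4\Delta_j$. The differences are then bounded by $a_j+2d_j$. ∎

## 3. Convergence analysis.

Until Theorem 3.4, we keep the assumptions of Lemma 2.1. A *window* is an interval $[p,q]$ of iterations on which $a_j\ge1$. It has $q-p$ *steps* and *progress* $\varphi_q-\varphi_p$. A cut is *persistent* in a window if it belongs to all its supports. The *deficiency* of the window is $n+1$ minus the number of persistent cuts. At every step of a window,

$$\Delta_j\ge1/9,\qquad d_j\le5\Delta_j. \tag{3.1}$$

We write $X\lesssim Y$ if $X\le C(\log(3+\Lambda))^CY$, with $C$ depending only on $n$.

If $i\in I_k$ was born in the window, its *mass* at iteration $k$ is $e_i=w_i^ka_i\ge w_i^k$. The proof bounds these masses from the youngest cut to the oldest. At a suitable iteration, each cut after the first two raises the bound to the power $3/2$.

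LEMMA 3.1. *A window of deficiency at most one has $O(\log(3+\Lambda))$ steps.*

*Proof.* The points $(y^j,t_j)$ lie on a line. On it, $\ell_j(y)-t$ is positive at point $j$, zero at point $j+1$, and nonpositive at point $j+2$. Thus the points advance monotonically, and $A_{j+1,j}\le a_j$ reads

$$a_{j+1}(1+d_j/d_{j+1})\le a_j .$$

By the arithmetic–geometric mean inequality, $a_j^2/d_j$ is divided by at least four at each step. Since $1\le a_j\le2d_j\le4\Lambda$, this ratio stays in $[1/(2\Lambda),8\Lambda]$. ∎

Fix an integer $D=O(\log(3+\Lambda))$ that exceeds the bound in Lemma 3.1 and satisfies $2^{D-1}>8\Lambda^2$.

LEMMA 3.2. *Consider a window with $D^{n+1}$ steps, progress $P$, and deficiency at most $r$. There are an integer $s$ with $2\le s\le r$ and an iteration $k$ in the window with the following properties. The support $I_k$ has at least $n+1-s$ cuts. All its cuts except the $n+1-s$ oldest were born in the window, and their total mass is $\lesssim P^{s/2}$.*

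*Proof.* Let $s\ge1$ be minimal such that some subwindow $J$ has $D^s$ steps and deficiency at most $s$. Lemma 3.1 gives $2\le s\le r$. By minimality, the set $F$ of persistent cuts of $J$ has exactly $n+1-s$ elements.

Divide $J$ into $D$ blocks of $D^{s-1}$ steps. Again by minimality, no cut outside $F$ is persistent in a block. From now on, let $k\in J$ be at or after the end of the first block. Then all cuts in $I_k\setminus F$ were born in $J$.

For such a cut, put $\nu_i=\max_{j\in J}|A_{ij}|/a_i$. Since $A_{i,i+1}=0$, Lemma 2.1 and (3.1) give

$$1\le\nu_i\le8\Lambda^2,\qquad \nu_i\lesssim\sqrt P,\qquad \Big|\sum_{i\in I_k\setminus F}w_i^kA_{ij}\Big|\lesssim P\quad(j\in J). \tag{3.2}$$

In the last two estimates we used that $J$ has $\lesssim1$ steps. Taking $j=i$ and using (2.2), we obtain

$$e_i\lesssim P+\sqrt P\sum_{h\in I_k,\ h>i}e_h .$$

By induction, the $l$ youngest cuts of $I_k\setminus F$ have total mass $\lesssim P^{(l+1)/2}$. This proves the claim if $|I_k\setminus F|\le s-1$ for some $k$.

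Otherwise all these sets have exactly $s$ elements, and each step drops exactly one cut. The oldest cut outside $F$ is dropped at least once in each of the last $D-1$ blocks, and the second oldest then takes its place. By the choice of $D$, the value of $\nu$ cannot more than double at each of these replacements.

Hence, for some $k$, the oldest cut $i$ and the second oldest cut $i'$ of $I_k\setminus F$ satisfy $\nu_{i'}\le2\nu_i$. Use (3.2) with the index $j$ that defines $\nu_i$, and divide by $\nu_i$. We get

$$e_i\lesssim P+e_{i'}+\sqrt P\,P^{(s-1)/2}\lesssim P^{s/2}. \qquad ∎$$

PROPOSITION 3.3. *Let $2\le r\le n+1$ and $b_r=(3/2)^{r-2}$. A window with deficiency at most $r$ and progress $U>0$ has $\lesssim U^{1-1/b_r}$ steps.*

*Proof.* We use induction on $r$. The argument for $r=2$ will not use the induction hypothesis.

Call the first iteration of the window an *anchor*. After an anchor $p$, let the next anchor be the first $j$ with $a_j<a_p/2$. Group the iterations strictly between $p$ and the next anchor (or up to the end of the window) according to the dyadic size of $\varphi_j-\varphi_p$. There are $\lesssim1$ anchors and groups.

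It is therefore enough to bound $T=q-p'$ for one group $[p',q]$. With $p$ its anchor, we have, for some $V\le U$,

$$a_j\ge a_p/2\ \text{ on }[p,q],\qquad V\le\varphi_j-\varphi_p\le2V\ \text{ on }[p',q]. \tag{3.3}$$

We may assume that $T\ge2D^{n+1}$. Put $P=4V/T$, and let $k_0$ minimize $\varphi_j-Pj$ over $[p,q]$. Comparison with $j=q$ gives $q-k_0\le T/2$. Comparison with earlier iterations gives

$$\varphi_{k_0}-\varphi_i\le P(k_0-i),\qquad p\le i\le k_0. \tag{3.4}$$

In particular, $P\ge1/9$.

Apply Lemma 3.2 to $[k_0-D^{n+1},k_0]\subset[p',q]$, obtaining $k$ and $s$. Let $E_s$ be the total mass of the cuts of $I_k$ other than the $n+1-s$ oldest. Since $s/2\le b_s$ for all integers $s\ge2$,

$$E_s\lesssim P^{b_s}. \tag{3.5}$$

We keep $k$ fixed and increase $s$ until $E_s$ counts every cut of $I_k$ born at or after $p$. Suppose that it does not yet do so, and let $i\ge p$ be the youngest cut not counted. At least $n+1-r$ cuts of $I_k$ were born before $p$, so $s<r$.

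The $n+1-s$ uncounted cuts are persistent in $[i+1,k]$. With $X=\varphi_k-\varphi_i$, the induction hypothesis gives $k-i\lesssim X^{1-1/b_s}$. By (3.4), $X\le P(k-i+D^{n+1})$. Together these yield

$$X\lesssim P^{b_s}. \tag{3.6}$$

Now subtract Lemma 2.1(i) for $j=i+1$ from the same identity for $j=i$. Cuts older than $i$ contribute nothing, and we obtain

$$e_i+\sum_{h\in I_k,\ h>i}w_h^k(A_{hi}-A_{h,i+1})\le\Delta_i+d_i\|y^i-y^k\| .$$

By (3.1), $\|y^i-y^k\|\le5X$. Lemma 2.1 then gives $e_i\lesssim X^{3/2}+\sqrt X E_s$. In view of (3.5) and (3.6), $E_{s+1}\lesssim P^{3b_s/2}=P^{b_{s+1}}$.

The process ends with (3.5) valid for some $s\le r$. Lemma 2.1(i) for $j=p$, together with (2.2) and (3.3), now gives

$$V\le\varphi_k-\varphi_p\le\sum_{i\in I_k,\ i\ge p}w_i^ka_p\le2E_s\lesssim(V/T)^{b_r}.$$

Hence $T\lesssim V^{1-1/b_r}$. ∎

THEOREM 3.4. *Let $f:\Re^n\to\Re$ be convex. Suppose that all slopes in Algorithm 2.1 have norm at most $L$, and that $L^2/(\mu\varepsilon)\le\kappa$ with $\kappa\ge3$. Then the number of null steps is at most $C\kappa^{\alpha_n}(\log\kappa)^C$, where $C$ depends only on $n$ and $m$.*

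*Proof.* For any $e>0$, replacing $f$ by $y\mapsto f(x+ey/L)/e$ and $\mu$ by $\mu e/L^2$ rescales the run. The new slopes have norm at most one, $a_j$ is divided by $e$, and $\Lambda=L^2/(\mu e)$. In the original units, Lemma 2.1 thus gives $(1-m)\varepsilon<a_j\le2L^2/\mu$.

Split the null steps at anchors as above. There are $O(\log\kappa)$ stretches. For the stretch starting at $p$, rescale with $e=a_p/2$. It becomes a window with $\Lambda\le2\kappa/(1-m)$, and its progress is at most $2\Lambda$ by Lemma 2.1(iii). Apply Proposition 3.3 with $r=n+1$. ∎

For the bilevel method, the safeguard [17, (2.11)] updates the weight when the aggregate error and the norm of the aggregate slope are both at most a tolerance $\beta_k\sigma_k$.

COROLLARY 3.5. *Run the method of* [17] *with this safeguard and with selection as in Algorithm 2.1. Suppose that the proximal parameters $\mu_k$ lie in a compact subinterval of $(0,\infty)$ and do not change at null steps. Suppose also that $\{x^k\}$ is bounded and $\beta_k\sigma_k\le1/3$. Then the $k$th update takes $O\big((\beta_k\sigma_k)^{-2\alpha_n}|\log(\beta_k\sigma_k)|^C\big)$ oracle calls.*

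*Proof.* The safeguard holds once $\delta_j\le\min\{\beta_k\sigma_k,(\beta_k\sigma_k)^2/(2\mu_k)\}$. If $g$ is the slope of the linearization at $x^k$, then $\frac{\mu_k}2\|y^j-x^k\|^2\le\delta_j\le\delta_1\le\|g\|^2/(2\mu_k)$. Hence all trial points, and all slopes, are bounded independently of $k$. Theorem 3.4 applies. ∎

## 4. Worst-case examples.

The example in $\Re^n$ has $\kappa$ of order $K^3$ and goes through about $K$ cycles. Each cycle raises the level by about $1/K$ and contains a complete run of the example in $\Re^{n-1}$, with $\kappa$ of order $K^2$. Selection discards the cuts of that run, so the next cycle has to repeat it. This produces the recursion $\alpha_n=\frac13+\frac23\alpha_{n-1}$.

For the induction, we need the more general subproblem

$$\text{minimize }\Phi(t)+\tfrac12\|y-c\|^2\quad\text{subject to }\ell_i(y)\le t,\ i\in\mathcal B_j, \tag{4.1}$$

where $\Phi$ is convex and differentiable, with $\Phi'>0$. A feasible pair is the unique solution if the tight cuts admit multipliers $w_i\ge0$ with $\sum w_i=\Phi'(t)$ and $\sum w_i\nabla\ell_i=c-y$.

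A *run* uses (4.1) and Step 3, without stopping tests. It starts from a single constant cut $t_0\in[-2,-1]$, so that $y^1=c$. We also allow $t_0=-\infty$, meaning that $y^1=c$ and the constant is absent. For $f$ given as a maximum of affine *pieces*, an iteration is *regular* if the tight cuts have unique and positive multipliers and exactly one piece is maximal at $y^j$.

Asymptotic notation below refers to $K\to\infty$ with $n$ and $R$ fixed. It is uniform in $\Phi$, $t_0$, and the iteration.

PROPOSITION 4.1. *Let $n\ge2$ and $R\ge1$. For all large $K$, there are a coercive polyhedral convex function $f$ and a point $c\in(0,K]^n$, with $c_n=K$ and $c_{n-1}\ge K^{2/3}$, such that the following holds for $Q=\prod_i[0,c_i]$.*

(a) *The slopes of $f$ and $\max_Qf$ are $O(1)$, and $f(c)=1+1/K$.*

(b) *A piece $-S_0(y_n+C_0)$, with $S_0>0$ and $C_0$ independent of $K$, is the only maximal piece at $(c_1,\dots,c_{n-1},y_n)$ whenever $y_n\le-K/2$.*

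(c) *If $K^3/R\le\Phi'\le RK^3$, every run begins with $N=\Omega(K^{3\alpha_n})$ regular iterations, at which*

$$t_0\le t_j\le1/20,\qquad f(y^j)\ge1-o(1),\qquad \operatorname{dist}(y^j,Q)=O(a_j).$$

*Moreover, $y^N\in Q$. At iteration $N+1$, the tight cuts have unique and positive multipliers, $\|y^{N+1}-c\|=O(1)$, $t_{N+1}=1+o(1)$, and $a_{N+1}=o(1)$.*

*Proof.* We treat the base case and the induction step together. Put $d=n-1$, write points as $(y,z)\in\Re^d\times\Re$, and let $c=(b,K)$ and $Q=Q'\times[0,K]$. The parameter $\eta>0$ below is chosen last, as small as needed for the given $K$.

If $n=2$, set

$$b=K,\qquad h(y)=-y,\qquad u=y/K+\eta z,\qquad \zeta=Ku .$$

If $n\ge3$, let $h$ and $b$ be the function and the center given by the proposition in dimension $d$, with parameters $K^{2/3}$ and $11R$. Thus $b_d=K^{2/3}$ and $K^{4/9}\le b_{d-1}\le K^{2/3}$. Set

$$p=K^{3/5},\quad q=K^{2/5},\quad u=y_d/b_d+\eta z,\quad v=y_{d-1}/b_{d-1},\quad \zeta=qv .$$

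*The pieces.* Let $f$ be the maximum of $\hat h=10h(y)+15-z$, of the functions

$$\begin{aligned}
Z&=7S(-6R-z), & W&=6S(3Ru-4R-z),\\
P_1&=-Sz, & P_2&=3-sz,\\
T_1&=4(2-\zeta)+6Rz/K,\qquad & T_2&=2+(2-\zeta)/R,\\
E&=1+2v-pu,
\end{aligned}$$

and of the *floors* $H_k(z)$ and $G_k(u)$, $0\le k\le M$, defined below. For $n=2$, omit $E$ throughout.

Let $Y$ be the piece of $\hat h$ that comes from property (b) of $h$; for $n=2$, let $Y=\hat h$. The conditions $|Y|\le1$ and $-7R\le z\le0$ imply $|y_d|\le\rho$ for a constant $\rho$.

Choose a constant $S\ge1$ larger than every piece other than $Z,W,P_1$ on the set where $\operatorname{dist}(y,Q')\le\rho$ and $-7R\le z\le0$. This can be done first, since the floors will be at most $2$ there and $s\le1$. Then choose a constant $s\in(0,1/30]$ such that $\hat h<0$ whenever $y\in Q'$ and $z\ge2/s$.

*The floors.* These are affine functions of one variable. Let $H_0(-5R)=0$, $H_0(K)=1+1/K$, and $z_0=K$. Given $H_k$, proceed as follows.

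- Let $t$ be the common value where $H_k=P_2$, and put $u_k=1+\eta(3-t)/s$. Let $G_k$ take the value $t$ at $u=(1+2/q-t)/p$, or at $u=1/K$ if $n=2$. Require also $G_0(1)=1$ and, for $k\ge1$, $G_k=G_{k-1}$ at $(u_{k-1}+u_k)/2$.
- Let $t'$ be the common value on the affine set where $G_k=E=T_2$. Let $z_{k+1}$ be the last coordinate of the projection of $c$ onto this set. Require $H_{k+1}(-5R)=t'$ and $H_{k+1}=H_k$ at $(z_k+z_{k+1})/2$.

The last floor $G_M$ is instead the constant that agrees with $G_{M-1}$ at $(u_{M-1}+u_M)/2$.

Consider first $\eta=0$. Then $H_k(K)=1+1/K$ and $G_k(1)=1$ for all $k$. While the levels stay in $[0,1/20]$, the derivatives of the nonconstant floors are $\gamma/K$ and $\gamma$, respectively, with $0.9\le\gamma\le1+o(1)$.

Along $H_k$, moving from $z=-5R$ to $z=(3-t)/s$ raises the level by $\Theta(1/K)$. Along $G_k=E$, the level equals $t$ at $\zeta=1$ and grows with $\zeta$ at the rate $(2\gamma+o(1))/K$. For $n=2$, this rate is $\gamma/K$. Hence $t'-t=\Theta(1/K)$ as well. We can therefore take $M=\Theta(K)$ with all these levels in $[0,1/20]$. The derivatives strictly decrease within each family.

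These facts persist for small $\eta>0$. Then $u_k$ strictly decreases with $k$. So does $z_k$, because

$$z_{k+1}=K-\eta\,\frac{1+\eta K-\bar u}{b_d^{-2}+\eta^2},$$

where the value $\bar u$ of $u$ determined by $E=T_2=t'$ decreases as $t'$ increases. Consecutive floors cross at the midpoints and have decreasing derivatives. It follows that $H_k$ is the only maximal member of its family at $z_k$, and likewise $G_k$ at $u_k$. This is the only purpose of $\eta$.

Properties (a) and (b) now follow from the formulas, with $Z$ as the piece in (b). On a sublevel set of $f$, the pieces $H_0$ and $Z$ bound $z$, and then $\hat h$ and $G_0$ bound $y$. Thus $f$ is coercive. It remains to follow the run.

*The run of lower dimension.* Suppose that the support is $\{H_k,P_1\}$, so that $y=b$ and $z=-t/S$. If $n=2$, the maximal piece at this point is $P_2$.

Let $n\ge3$. Restrict (4.1) to the hyperplane $t=H_k(z)$, and use $\tau=(t+z-15)/10$ as the scalar variable. A cut $10\ell(y)+15-z\le t$ becomes $\ell(y)\le\tau$, and $P_1\le t$ becomes $\tau\ge\tau_0$ with $\tau_0\in[-2,-1]$. The objective becomes $\tilde\Phi(\tau)+\frac12\|y-b\|^2$, where $\tilde\Phi$ is convex and

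$$\tilde\Phi'=(10+o(1))\,\gamma\,\Phi'/K\in[K^2/(11R),\,11RK^2]\quad\text{on }[-3,3].$$

Extend $\tilde\Phi$ affinely outside this interval and apply (c) to $h$. Denote the violations in that run by $\tilde a_j$. Its levels lie in $[\tau_0,1+o(1)]$, so the extension is immaterial and $-1\le z\le26$.

Stationarity in $z$ says that $\gamma w_H/K$ equals $K-z$ plus a nonnegative term. Thus $H_k$ has a positive multiplier, and the restricted solutions also solve (4.1).

For $y\in Q'$ and the values of $z$ that occur, the pieces not coming from $\hat h$ are at most $8+o(1)$. Their slopes in $y$ are $o(1)$, since $p=o(b_d)$ and $q=o(b_{d-1})$. At the regular iterations of the run for $h$, they are therefore at most $8+o(\tilde a_j)$. There $\hat h=t+10\tilde a_j$, with $t\ge0$ and $\tilde a_j\ge0.9$. Hence the run for $f$ reproduces all these iterations, and they remain regular.

At the following iteration, $\hat h=t+o(1)$ and $\|y-b\|=O(1)$. The only maximal piece there is $P_2\ge2$.

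*The rest of the cycle.* The table describes the next iterations. In each row, $t$ is the new level. The point is the projection of $c$ onto the set where the tight cuts agree. For $n=2$, row 3 is omitted, and row 2 has $\zeta=1$ and maximal piece $T_1$.

| Row | Cut added | Tight cuts | Location | Maximal piece |
|---|---|---|---|---|
| 1 | $P_2$ | $H_k,P_2$ | $y=b,\ z=(3-t)/s$ | $G_k=1+o(1)$ |
| 2 | $G_k$ | $H_k,P_2,G_k$ | $u=o(1),\ v=1$ | $E=2+t+o(1)$ |
| 3 | $E$ | $H_k,P_2,G_k,E$ | $\zeta=1$ | $T_1=4+o(1)$ |
| 4 | $T_1$ | $P_2,G_k,E,T_1$ | $\zeta=2-t/4+o(1)$ | $T_2\ge2-o(1)$ |
| 5 | $T_2$ | $G_k,E,T_2$ | $\zeta=2+R(2-t),\ z=z_{k+1}$ | $H_{k+1}=1+o(1)$ |
| 6 | $H_{k+1}$ | $G_k,E,T_2,H_{k+1}$ | $z=-5R$ | $W=6RS+o(1)$ |
| 7 | $W$ | $E,T_2,H_{k+1},W$ | $z=-4R-t/(6S)+o(1)$ | $P_1\ge4RS-o(1)$ |
| 8 | $P_1$ | $H_{k+1},P_1$ | $y=b,\ z=-t/S$ | as described above |

We first check that the discarded cuts are strictly slack.

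- In row 1, $P_1$ and $\hat h$ are negative.
- In row 4, the level rises because $\zeta$ does. The equation $P_2=t$ then lowers $z$, so $H_k<t$.
- In row 5, $P_2<0$ and $T_1\le-4R(2-t)+6R<0$.
- In row 7, the level rises because $z$ does. The equations $E=T_2=t$ then lower $u$, so $G_k<t$.
- In row 8, $E$, $T_2$, and $W$ are negative.

Next we check the last column. In all rows, $y\in Q'$. In rows 1–5 we have $z\ge2/s$, so $\hat h,Z,W,P_1$ are negative. The floors are at most $1+o(1)$, and $T_2\le3$ when $\zeta=1$. In row 1, we have $u=u_k$ and all $H_i$ are at most $1/20+o(1)$. In row 5, all nonconstant $G_i$ satisfy the same bound, and $G_M<H_{k+1}$ for small $\eta$. The remaining comparisons in these rows are immediate from the formulas. Rows 6 and 7 follow from the choice of $S$, from $Z<0$, and from $P_1=5RS$ in row 6.

Finally, we check the multipliers. By continuity, it suffices to take $\eta=0$. They must sum to $\Lambda=\Phi'(t)$ and satisfy

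$$\begin{aligned}
b_d^2(1-u)&=\gamma_Gw_G+18RS\,w_W-p\,w_E,\\
b_{d-1}^2(1-v)&=2w_E-q\,(4w_{T_1}+w_{T_2}/R),\\
K-z&=(\gamma_Hw_H+6R\,w_{T_1})/K-S(7w_Z+6w_W+w_{P_1})-s\,w_{P_2}.
\end{aligned} \tag{4.2}$$

For $n=2$, delete the second equation and replace $p\,w_E$ by $K(4w_{T_1}+w_{T_2}/R)$ in the first. In each row these equations determine the multipliers uniquely, as follows.

- In rows 1–3 and 8, $w_H\sim\Lambda$, and the multiplier of $P_2$ or $P_1$ is $\Theta(K^2)$. When present, $w_E$ and $w_G$ are positive and $O(K^2)$.
- In rows 4–6, $w_G\sim\Lambda$, $w_E\sim\gamma_G\Lambda/p$, and $4w_{T_1}+w_{T_2}/R\sim2\gamma_G\Lambda/K$. For $n=2$, the factor $2$ is absent. In row 4, this gives $6Rw_{T_1}/K\ge1.3K$, so $w_{P_2}>0$. In row 6, $w_H=\Theta(K^2)$.
- In row 7, $w_H\sim\Lambda$ and $18RSw_W\sim3R\gamma_H\Lambda/K>2K^2$. For $n=2$, this gives $w_{T_2}>0$. For $n\ge3$, it gives $w_E=\Theta(K^{7/5})$. Since $b_{d-1}^2\le K^{4/3}$, again $w_{T_2}>0$.

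Thus the cycle leads from the support $\{H_k,P_1\}$ to $\{H_{k+1},P_1\}$ by regular iterations.

*The beginning and the end.* The only maximal piece at $c$ is $H_0$. The next five iterations are as follows.

1. With $H_0$ added, $y=b$ and $z\le-K/2$. Indeed, if $t_0$ is finite, then $H_0(z)=t_0$ and $0<w_H=O(K^2)$. Otherwise $z=K-\gamma\Lambda/K$. The maximal piece is $Z$.
2. The tight cuts are $H_0,Z$, with $t=o(1)$, $y=b$, and $z=-6R+o(1)$. The maximal piece is $W=30RS+o(1)$.
3. The tight cuts are $H_0,Z,W$, with $u=-2/3+o(1)$. By (4.2), $6Sw_W\sim5b_d^2/(9R)$ and $7Sw_Z+6Sw_W\sim\gamma\Lambda/K$, so $w_Z>0$. The maximal piece is $Y=\Theta(b_d)$. For $n\ge3$, this follows from (b) for $h$ and $p=o(b_d)$. For $n=2$, it holds because $Y$ is steeper than $T_1$ and $T_2$.
4. The tight cuts are $H_0,W,Y$, with $|y_d|\le\rho$ and $z=-4R+o(1)$, so $Z<t$. The multipliers are found as in row 7, with $0<w_Y=O(K^2/b_d)$. By the choice of $S$, the maximal piece is $P_1$.
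5. The tight cuts are $H_0,P_1$, with $y=b$. Both $W$ and $Y$ are negative.

After $M$ cycles, the run reaches row 1 with $k=M$. This is iteration $N$, and its point lies in $Q$. The constant $G_M=1+o(1)$ is added. The tight cuts become $H_M,G_M$, with $y=b$ and $0<K-z=O(1)$. Both multipliers are positive, and $f=1+o(1)$ at this point.

The bound on $\operatorname{dist}(y^j,Q)$ holds by induction during the runs of lower dimension. It holds in items 1 and 3 by the size of $Z$ and $Y$. All other points are within $O(1)$ of $Q$.

Finally, $N=\Omega(K)$ for $n=2$. For $n\ge3$, we have $N=\Omega(K\cdot K^{2\alpha_{n-1}})=\Omega(K^{3\alpha_n})$. ∎

THEOREM 4.2. *Let $n\ge2$ and $m\in(0,1)$. For all large $\kappa$, there are a coercive $L$-Lipschitz polyhedral convex function on $\Re^n$, a center $x$, and $\mu,\varepsilon>0$ with $L^2/(\mu\varepsilon)\le\kappa$, for which Algorithm 2.1 makes at least $C^{-1}\kappa^{\alpha_n}$ null steps. Here $C$ depends only on $n$. The initial bundle consists of the linearization at $x$, and the function is differentiable at $x$ and at these trial points.*

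*Proof.* Use Proposition 4.1 with $R=1$, $\Phi(t)=K^3t$, and $t_0=-\infty$. Set $x=c$, $\mu=K^{-3}$, and $\varepsilon=1/2$. Then $L^2/(\mu\varepsilon)=O(K^3)$, so we can take $K$ to be a small multiple of $\kappa^{1/3}$.

In the numbering of the proposition, $y^N\in Q$ gives $\delta_N\ge1-1/20-O(1/K)>\varepsilon$. Since $\delta_j$ decreases, $\delta_j>\varepsilon$ for $2\le j\le N$. Also $f(y^j)\ge f(x)-o(1)>f(x)-m\delta_j$ for large $K$. Hence these $N-1$ iterations are null steps. ∎

The example does not depend on how the oracle chooses subgradients. It can be made infinitely differentiable, because convolution with an even smooth kernel of sufficiently small support leaves $f$ unchanged near the points queried. It also occurs in (1.1) for any given weight $\sigma$: take $f_1=f_2=f/(1+\sigma)$. These functions satisfy the assumptions of [17], since $f$ is coercive.

## 5. Concluding remarks.

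We have determined, in every fixed dimension $n\ge2$, the exponent in the worst-case number of consecutive null steps under subgradient selection with a constant proximal parameter. The upper bound needs only convexity and bounded subgradients, so it applies uniformly to the changing objectives of the bilevel method.

The logarithmic factor in (1.2) remains undetermined, and we have not optimized the dependence of the constants on $n$. The lower bound concerns one sequence of null steps, for a function that depends on $\kappa$. Rules that retain inactive cuts, or change $\mu$ at null steps, are not covered.
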